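\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsfonts}

\def\A{\mathcal{A}}
\def\C{\mathcal{C}}
\def\D{\mathcal{D}}
\def\Hs{\mathcal{H}}
\def\Pz{\mathcal{P}_{z}}
\def\T{\mathbb{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}[theorem]{\bfseries Lemma}
\newtheorem{corollary}[theorem]{\bfseries Corollary}

\begin{document}

\title{Wiener Filters under Frequency Domain Constraints -- Stability, Sharp Smoothness Thresholds and FIR Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Wiener filter often has to respect bounds on its gain or on its worst case error. This leads to the mixed $\Hs^2/\Hs^\infty$ problem, whose solution is in general not rational. This paper determines how much smoothness the solution inherits from the data, for any number of inputs and outputs. The spectral density and the error weight are assumed to be positive definite, and the constraints strictly feasible.

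Under one norm constraint with weights of full rank, every Hoelder exponent $\alpha<1$ is inherited, but Lipschitz continuity may be lost. Under a general compact convex constraint which is independent of the frequency, the threshold is $1/2$. If the constraint has Lipschitz weights, Hoelder continuous spectra still give a Hoelder continuous filter, but its exponent can be arbitrarily small. With Hoelder weights the filter can be unstable. For rational data without poles on the unit circle and finitely many $\Hs^\infty$ constraints, the optimal impulse response is always summable, and the optimal finite impulse response (FIR) filters converge to it in $l^1$.
\end{abstract}

\section{Introduction}

Boche and Pohl \cite{BP} asked which properties of the spectral densities survive the non-linear operations that produce the causal Wiener filter. They showed that every Hoelder exponent $\alpha<1$ does, so that the filter is stable and has FIR approximations with error $O(N^{-\alpha})$. For merely continuous spectra the filter can be unstable. Stability, however, only means that the gain is finite. A design usually prescribes a bound for the gain or for the worst case error. If the mean square error is minimized under such bounds, the factorization formula for the filter is no longer available, and the question of \cite{BP} arises again.

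The constrained problem is known as the mixed, or multiobjective, $\Hs^2/\Hs^\infty$ problem. Megretski \cite{Meg} found that an active constraint forces a non-rational solution. Malik, Kargin, Hajar and Hassibi \cite{MKHH} derived a fixed point equation for full information control with both norms on the same channel. For a scalar disturbance it gives the solution up to finitely many parameters. A related scalar problem and its Lagrange multiplier were analyzed in \cite{BLS}. General problems are treated by sequences of finite dimensional convex programs \cite{Sch,RS}. For the pure $\Hs^\infty$ approximation problem, the inheritance of smoothness is due to Carleson and Jacobs \cite{CJ}, and to Peller and Young \cite{PY} for superoptimal matrix approximants. We know of no such theorem for the general multivariable mixed problem. The difficulty is that singular values may coalesce, and that constraints may become active on arbitrary sets of frequencies.

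This paper answers the question without any assumption on multiplicities or on the active set. The answer depends on the constraint. For one norm constraint of full rank, the whole range $\alpha<1$ of \cite{BP} persists (Theorem~\ref{thm:one}). For constant convex constraints the threshold is $1/2$. For general constraints with Lipschitz weights some positive exponent always survives, but no fixed one does (Theorems~\ref{thm:several} and~\ref{thm:sharp}). The first case is special because of a trace identity for complementary matrix functions (Lemma~\ref{lem:liouville}).

Some of the tools are classical. Pairing an extremal function with its dual function is familiar from Lempert's extremal disks \cite{Lem}. Oscillation is measured as in Garsia's norm \cite{Gar}. The derivation of a Hoelder estimate from a Liouville theorem by rescaling follows Simon \cite{Sim}.

\section{Notations \& Problem Statement}

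\subsection{Some function theoretical aspects}

Let $\D$ be the unit disk, $\T$ the unit circle and $\int f$ the mean of $f$ over $\T$. For matrices we write $\langle a,b\rangle=\tr(b^*a)$ and $|a|^2=\langle a,a\rangle$, and $\|a\|$ is the largest singular value. The symbol $\lesssim$ means $\le$ up to a constant factor, which may depend on the given problem.

Causal transfer functions $H(z)=\sum_{k\ge0}H_kz^k$ are analytic in $\D$, and $\Hs^p$ are the Hardy spaces. A filter is \emph{stable} if $H\in\Hs^\infty$. It is bounded-input bounded-output (BIBO) stable if $\sum|H_k|<\infty$. The space $\Hs^1_-$ consists of the integrable functions whose Fourier coefficients vanish for all $k\ge0$. The Hoelder class on $\T$ is $\C_\alpha$, its causal part is $\A_\alpha(\D)$, and $\C^1_\eta$ contains the functions with a derivative in $\C_\eta$.

For $z\in\D$ we always put $r=1-|z|$ and $z_*=z/|z|$, with $0_*=1$. If $[f]^+$ is the positive-time part of $f$, we write
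\[
\Pz f=\int\frac{1-|z|^2}{|\xi-z|^2}f(\xi),\qquad
\partial f(z)=\int\frac{\xi f(\xi)}{(\xi-z)^2},
\]
so that $\partial f=([f]^+)'$. The operator $\partial$ annihilates constants and $\Hs^1_-$, and $|\partial f(z)|\le r^{-1}\Pz|f|$. Four standard facts will be used \cite{Dur,Gar}.

\emph{(F1) Hardy--Littlewood.} For $0<\alpha<1$, an analytic $f$ belongs to $\A_\alpha(\D)$ if and only if $|f'(z)|\lesssim r^{\alpha-1}$.

\emph{(F2) Smirnov.} If $H\in\Hs^2$, $G\in\Hs^1_-$ and $\langle H,G\rangle\in L^1$, then $\langle H,G\rangle\in\Hs^1$. Consequently $\int\langle H,G\rangle=0$ and $\Pz\langle H-H(z),G\rangle=0$.

\emph{(F3)} Let $F\in\Hs^1$ satisfy $\Re F>0$ and $|\arg F|\le\pi\theta/2$ on $\T$, where $0<\theta<1$. Then $|F(z)|\le|F(0)|(2/r)^\theta$, and $\|F\|_p\le c_{p,\theta}|F(0)|$ for $p<1/\theta$. Indeed, $F$ maps $\D$ into the same sector. So $F^{1/\theta}$ has non-negative real part, and $\cos(\pi p\theta/2)|F|^p\le\Re F^p$.

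\emph{(F4)} If $g\ge0$ and $\Pz g\lesssim r^{-\theta}$ in $\D$ with $\theta\ge0$, then
\[
\Pz\big[|\xi-z|^ag(\xi)\big]\lesssim r^{a-\theta},\qquad0<a<1 .
\]
Indeed, for $t\ge r$ the integral of $g$ over $|\xi-z|\le t$ is $O(t^{1-\theta})$, and one sums over $t=2^jr$. Note also that $|\xi-z_*|\le2|\xi-z|$.

\subsection{Constrained Wiener filtering}

For $m\times n$ transfer functions $H\in\Hs^2$ consider the cost
\begin{equation}\label{eq:cost}
J(H)=\int\langle VH\Phi,H\rangle-2\Re\int\langle\Psi,H\rangle .
\end{equation}
For $V=I$ this is, up to a constant, the mean square error for an observation with spectral density $\Phi$ and cross spectrum $\Psi$. A general $V$ allows a frequency weighted error. If the entries of $H$ are stacked into a column, \eqref{eq:cost} covers every positive definite Hermitian form in $H(\zeta)$.

A filter is called \emph{feasible} if
\begin{equation}\label{eq:con}
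E(\zeta):=T(\zeta)+W(\zeta)H(\zeta)\in K\quad\text{a.e. on }\T .
\end{equation}
Here $K$ is a compact convex subset of a finite dimensional complex Hilbert space, and $W(\zeta)$ is a complex linear map into that space. We call $T$ and $W$ the \emph{weights} of the constraint. The main example is one \emph{norm constraint}
\begin{equation}\label{eq:norm}
\|T+AHB\|\le1\quad\text{a.e. on }\T
\end{equation}
with matrix functions $T,A,B$. Finitely many such constraints give \eqref{eq:con} with a product of balls as $K$.

\emph{Standing assumptions.} All data are continuous on $\T$, and $V$ and $\Phi$ are positive definite at every point. The constraint is \emph{strictly feasible}: there are $H^\circ\in\Hs^\infty$ and $\varepsilon>0$ such that $K$ contains the ball of radius $\varepsilon$ around $E^\circ=T+WH^\circ$ a.e. After passing to a Fej\'er mean and reducing $\varepsilon$, we may take $H^\circ$ to be a polynomial.

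The feasible set is closed and convex in $\Hs^2$. Hence $J$ has a unique feasible minimizer $H$, the \emph{constrained Wiener filter}. The same problem describes discrete-time control, with $H$ as the Youla parameter. A cost $\|T_0+A_0HB_0\|_2^2$ corresponds to $V=A_0^*A_0$, $\Phi=B_0B_0^*$ and $\Psi=-A_0^*T_0B_0^*$.

\section{Properties of the Lagrange multiplier}

This section provides a substitute for the Wiener--Hopf equation. It then shows how the growth of the multiplier controls the smoothness of the filter.

\begin{lemma}\label{lem:kkt}
A feasible $H$ is optimal if and only if there is an $M\in L^1$ such that
\begin{gather}
\Re\langle e-E,M\rangle\le0\quad\text{for all }e\in K,\text{ a.e. on }\T,\label{eq:normal}\\
G:=VH\Phi-\Psi+W^*M\in\Hs^1_- .\label{eq:WH}
\end{gather}
In this case every feasible $\widetilde H$ satisfies
\begin{equation}\label{eq:growth}
\|\widetilde H-H\|_2^2\lesssim J(\widetilde H)-J(H),
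\end{equation}
and $M$ can be chosen such that, for some $\theta\in[0,1)$,
\begin{equation}\label{eq:theta}
\Pz|M|\lesssim r^{-\theta},\qquad z\in\D .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Assume \eqref{eq:normal} and \eqref{eq:WH}, and put $h=\widetilde H-H$. Since $Wh$ is bounded, (F2) gives $\int\langle h,G\rangle=0$. Therefore
\[
J(\widetilde H)-J(H)=\int\langle Vh\Phi,h\rangle-2\Re\int\langle Wh,M\rangle .
\]
By \eqref{eq:normal} this proves \eqref{eq:growth} and the optimality of $H$.

Conversely, let $H$ be optimal. For $\nu\in\mathbb N$ let $H^\nu$ minimize $J+\nu\int\dist(E,K)^2$ over all of $\Hs^2$. Put $E^\nu=T+WH^\nu$ and $M^\nu=\nu(E^\nu-\Pi E^\nu)$, where $\Pi$ is the nearest point map onto $K$. The Euler equation says that $G^\nu=VH^\nu\Phi-\Psi+W^*M^\nu$ is orthogonal to $\Hs^2$. As $M^\nu$ is an outer normal of $K$ at $\Pi E^\nu$,
\[
\Re\langle\Pi E^\nu-E^\circ,M^\nu\rangle\ge\varepsilon|M^\nu| .
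\]
The function $F=c_0+\langle H^\nu-H^\circ,G^\nu\rangle$ lies in $\Hs^1$ and has $F(0)=c_0$. On $\T$,
\begin{align*}
F={}&c_0+\langle H^\nu,VH^\nu\Phi\rangle+O(1+|H^\nu|)\\
&+\langle\Pi E^\nu-E^\circ,M^\nu\rangle+|M^\nu|^2/\nu .
\end{align*}
Since $K$ is bounded, a large fixed $c_0$ gives
\[
|\Im F|\lesssim1+|H^\nu|^2+|M^\nu|\lesssim\Re F
\]
uniformly in $\nu$. By (F3) the $M^\nu$ are bounded in some $L^p$ with $p>1$, and they satisfy \eqref{eq:theta} uniformly. Let $M$ be a weak limit of a subsequence. It satisfies \eqref{eq:theta} as well.

We have $J(H^\nu)+\nu\int\dist(E^\nu,K)^2\le J(H)$. So the $H^\nu$ are bounded in $\Hs^2$, and every weak cluster point is feasible and optimal. Thus $H^\nu\to H$ weakly and $J(H^\nu)\to J(H)$, which gives convergence in norm. The uniformly bounded functions $\Pi E^\nu$ then converge to $E$ in $L^{p/(p-1)}$. Passing to the limit in the Euler equation gives \eqref{eq:WH}. Passing to the limit in $\Re\langle e-\Pi E^\nu,M^\nu\rangle\le0$, integrated over arbitrary sets and for a countable dense set of $e\in K$, gives \eqref{eq:normal}.
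\end{IEEEproof}

\begin{lemma}\label{lem:osc}
Let $V,\Phi,\Psi\in\C_\beta$ with $0<\beta<1/2$. Assume either that $T$ and $W$ are constant, or that $T,W\in\C_a$ and \eqref{eq:theta} holds with $2\beta+\theta\le a<1$. Then $H\in\A_\beta(\D)$.
\end{lemma}

\begin{IEEEproof}
Suppose that for some $\kappa\ge0$
\begin{equation}\label{eq:kappa}
\Pz(1+|H|)\lesssim r^{-\kappa},\qquad z\in\D .
\end{equation}
This is true for $\kappa=1$. Fix $z$, and put $h=H-H(z)$, $\sigma^2=\Pz|h|^2$ and $g=VH(z)\Phi-\Psi$. By (F2) and $\Pz h=0$,
\begin{equation}\label{eq:cov}
\Pz\langle h,Vh\Phi\rangle=-\Re\Pz\langle h,g-g(z_*)\rangle-\Re\Pz\langle Wh,M\rangle .
\end{equation}
By the Cauchy--Schwarz inequality and (F4), the first term on the right is $O(\sigma r^{\beta-\kappa})$.

For the second term, note that $e=\Pz E$ belongs to $K$. We have $Wh=E-e-R$, where
\[
R(\xi)=\Pz\big[T(\xi)-T(\cdot)+(W(\xi)-W(\cdot))H(\cdot)\big].
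\]
Hence $-\Re\langle Wh,M\rangle\le|R||M|$ by \eqref{eq:normal}. For constant weights $R=0$. Otherwise (F4) gives $|R(\xi)|\lesssim|\xi-z|^ar^{-\kappa}$, and then
\[
\Pz(|R||M|)\lesssim r^{a-\theta-\kappa}\le r^{2\beta-2\kappa}.
\]
So \eqref{eq:cov} yields $\sigma\lesssim r^{\beta-\kappa}$ and
\[
|H'(z)|\le\sigma/r\lesssim r^{\beta-\kappa-1}.
\]
Integrate along radii and use $\Pz|H|\le|H(z)|+\sigma$. This gives \eqref{eq:kappa} with $\max(\kappa-\beta/2,0)$ in place of $\kappa$. After finitely many steps $\kappa=0$, and (F1) applies.
\end{IEEEproof}

\section{Properties of the filter with one norm constraint}

\subsection{Hoelder continuous data}

\begin{theorem}\label{thm:one}
Let $V,\Phi,\Psi,T,A,B\in\C_\alpha$ with $0<\alpha<1$, and let the standing assumptions hold for the constraint \eqref{eq:norm}. Assume that $A$ has full column rank and $B$ has full row rank at every point of $\T$. Then the constrained Wiener filter belongs to $\A_\alpha(\D)$.
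\end{theorem}

The cost and the constraint may act on different channels, and none of the matrices need to commute. We first note the special case which corresponds to the setting of \cite{BP}.

\begin{corollary}
Let $\Phi,\Psi\in\C_\alpha$, $0<\alpha<1$, be matrix spectra with $\Phi$ positive definite, and let $\rho>0$. Then the causal filter with the least mean square error among all filters of peak gain at most $\rho$ belongs to $\A_\alpha(\D)$.
\end{corollary}

Lemma~\ref{lem:osc} leads only to the exponent $\alpha/2$. The remaining half comes from the following lemma, which is proved in the next subsection.

\begin{lemma}\label{lem:pair}
Let $0<\beta<\alpha<1$. Let $S,\Lambda\in\C_\beta$ be positive semidefinite matrix functions with $S\Lambda=0$, and let $P,Q$ be continuous and positive definite on $\T$. If
\begin{equation}\label{eq:pair}
|\partial S(z)-P(z_*)\,\partial\Lambda(z)\,Q(z_*)|\lesssim r^{\alpha-1},
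\end{equation}
then $|\partial\Lambda(z)|\lesssim r^{\alpha-1}$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:one}]
\emph{Step 1: Reduction to invertible weights.} This is the usual completion of squares, cf.\ \cite{DKW}. Put $A^\dagger=(A^*A)^{-1}A^*$ and $R=I-T^*(I-AA^\dagger)T$. Since $R\ge I-E^{\circ*}E^\circ$, the matrix $R$ is positive definite. The function
\[
\widehat E=(A^*A)^{1/2}(A^\dagger T+HB)R^{-1/2}
\]
satisfies $I-\widehat E^*\widehat E=R^{-1/2}(I-E^*E)R^{-1/2}$. So $\|\widehat E\|\le1$ is an equivalent, strictly feasible constraint with data in $\C_\alpha$ and an invertible left weight. After the same operation on the adjoint, we may assume that $A$ and $B$ are both invertible. Then $H$ is bounded, and $W^*M=A^*MB^*$.

Let $M=\sum\mu_ju_jv_j^*$ with $\mu_j>0$ be a singular value decomposition. Condition \eqref{eq:normal} with $e=\sum u_jv_j^*$ forces $Ev_j=u_j$ and $E^*u_j=v_j$. Thus
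\[
\Lambda:=E^*M\qquad\text{and}\qquad S:=I-E^*E
\]
are positive semidefinite, $\langle E,M\rangle=\sum\mu_j\ge|M|$, and
\begin{equation}\label{eq:alg}
S\Lambda=0,\qquad M=E\Lambda,\qquad M^*=E^*ME^* .
\end{equation}

\emph{Step 2: \eqref{eq:theta} holds for every $\theta>0$.} Let $0<\eta<1/2$, and choose a trigonometric polynomial $U$ with $|AUB-T|\le\eta$. The function $\langle H+U,G\rangle$ has only finitely many non-zero Fourier coefficients of negative index. Hence $F=c_0+[\langle H+U,G\rangle]^+$ lies in $\Hs^1$, and on $\T$
\[
F=c_0+\langle E,M\rangle+\langle AUB-T,M\rangle+O(1).
\]
For large $c_0$ we get $\Re F>|M|/2$ and $|\Im F|\le2\eta\,\Re F$. As $\eta$ is arbitrary, (F3) proves the claim. By Lemma~\ref{lem:osc}, $H$ is therefore Hoelder continuous with some positive exponent.

\emph{Step 3: $H$ and $M$ belong to $\C_{\alpha/2}$.} We show that $H\in\A_\beta(\D)$ with $0<\beta\le\alpha$ implies $M\in\C_\beta$. Solve \eqref{eq:WH} for $M$ and insert the result into the last identity of \eqref{eq:alg}. This gives
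\[
G^*=g_0+g_1Gg_2\quad\text{with}\quad g_0,g_1,g_2\in\C_\beta .
\]
The function $G^*$ is analytic, and $\partial$ annihilates $g_0(z_*)+g_1(z_*)Gg_2(z_*)$. So (F4) gives
\[
|(G^*)'(z)|\lesssim r^{-1}\Pz\big[|\xi-z|^\beta(1+|M|)\big]\lesssim r^{\beta-\theta-1}.
\]
With $\theta<\beta$ we see that $G$ and $M$ are bounded. Then we may take $\theta=0$, and obtain $G,M\in\C_\beta$.

Lemma~\ref{lem:osc} with $\theta=0$ and $a=\alpha$ now gives $H\in\A_{\alpha/2}(\D)$. Hence $E,M,S,\Lambda\in\C_{\alpha/2}$.

\emph{Step 4: Linearization.} Write $u\approx v$ if $|u(z)-v(z)|\lesssim r^{\alpha-1}$, and evaluate all undifferentiated boundary functions at $z_*$. By (F4) we have $\partial f\approx0$ for $f\in\C_\alpha$, and
\[
\partial(fg)\approx f\,\partial g+\partial f\,g\qquad\text{for }f,g\in\C_{\alpha/2}.
\]
Put $Z=AH'(z)B$. Then $\partial E\approx Z$ and $\partial(E^*)\approx0$. Applying $\partial$ to \eqref{eq:WH} gives
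\begin{equation}\label{eq:dM}
\partial M\approx-P_1ZQ_1,
\end{equation}
where $P_1=(A^*)^{-1}VA^{-1}$ and $Q_1=B^{-1}\Phi(B^*)^{-1}$ are positive definite. Moreover,
\begin{equation}\label{eq:dL}
\partial\Lambda\approx E^*\partial M,\qquad\partial M\approx Z\Lambda+E\,\partial\Lambda .
\end{equation}
These relations imply $(I-EE^*)P_1ZQ_1+Z\Lambda\approx0$. Multiply by $P_1^{1/2}$ on the left and by $Q_1^{-1/2}$ on the right. With $\widehat Z=P_1^{1/2}ZQ_1^{1/2}$ this becomes $N_1\widehat Z+\widehat ZN_2\approx0$, where
\[
N_1=P_1^{1/2}(I-EE^*)P_1^{1/2},\quad N_2=Q_1^{-1/2}\Lambda Q_1^{-1/2}.
\]
Both matrices are positive semidefinite, so $\langle N_1\widehat Z,\widehat ZN_2\rangle\ge0$. Each summand is therefore $\approx0$, and in particular $Z\Lambda\approx0$.

Now \eqref{eq:dL} gives $\partial M\approx E\,\partial\Lambda$ and $S\,\partial\Lambda\approx0$. Together with \eqref{eq:dM},
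\[
\partial S\approx-E^*Z\approx(E^*P_1^{-1}E+S)\,\partial\Lambda\,Q_1^{-1}.
\]
The matrix in parentheses is positive definite because $E^*E+S=I$. Lemma~\ref{lem:pair} gives $\partial\Lambda\approx0$. Thus $\partial M\approx0$, then $H'\approx0$ by \eqref{eq:dM}, and (F1) completes the proof.
\end{IEEEproof}

\subsection{Complementary matrix functions}

A counterexample to Lemma~\ref{lem:pair} would produce, after rescaling, a solution of a problem with constant coefficients in a half-plane. The next lemma excludes such solutions.

\begin{lemma}\label{lem:liouville}
Let the matrix function $L$ be analytic for $\Im w>0$ and continuous for $\Im w\ge0$. Assume that $L(0)=0$ and $|L(w)-L(w')|\lesssim1+|w-w'|^\alpha$ with $0<\alpha<1$. Let $X=PLQ$ with constant positive definite $P,Q$. Suppose that, for constant matrices $S_0,\Lambda_0$, the functions
\[
S=S_0+X+X^*,\qquad\Lambda=\Lambda_0+L+L^*
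\]
are positive semidefinite and satisfy $S\Lambda=0$ on $\mathbb R$. Then $L\equiv0$.
\end{lemma}

\begin{IEEEproof}
Diagonalize $P$ and $Q$ by a common congruence and rescale the basis. This gives an invertible $U$ and a positive diagonal $D$ with $U^*PU=D^2$ and $U^*QU=D^{-2}$. Replace $X,S$ by $U^*XU$, $U^*SU$, and $L,\Lambda$ by $U^{-1}L(U^*)^{-1}$, $U^{-1}\Lambda(U^*)^{-1}$. The hypotheses are preserved, and with $Y=DLD^{-1}$ we have
\[
X=DYD^{-1},\qquad L=D^{-1}YD .
\]
On $\mathbb R$ the product of
\begin{align*}
DS&=DS_0+D^2YD^{-1}+Y^*D,\\
\Lambda D&=\Lambda_0D+D^{-1}YD^2+DY^*
\end{align*}
vanishes. Put $N=D(S_0+\Lambda_0)D$. The terms of $\tr(DS\Lambda D)$ which contain $Y^*$ add up to
\[
\tr(NY^*)+\tr\big(D^2(YY^*+Y^*Y+Y^*Y^*)\big).
\]
These are exactly the terms containing $Y^*$ in
\[
\varphi=\tr(NR)+\tr(D^2R^2),\qquad R=Y+Y^* .
\]
Consequently the real function $\varphi$ agrees on $\mathbb R$ with a polynomial of degree at most two in the entries of $Y$ alone. By reflection it extends to an entire function of growth $O(1+|w|^{2\alpha})$, which must be affine. On $\mathbb R$ we have $\varphi\ge c|R|^2-c'$ with $c>0$. So $\varphi$ is constant, and $R$ is bounded on $\mathbb R$.

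Since $R$ is harmonic and grows sublinearly, it is bounded in the half-plane by the Phragm\'en--Lindel\"of principle. Hence $|Y'(w)|\lesssim1/\Im w$.

Fix $t>0$ and let $\Delta f=f(\cdot+t)-f$. Positivity and $S\Lambda=0$ give $\tr(\Delta S\,\Delta\Lambda)\le0$ on $\mathbb R$. Because $\tr(\Delta X\,\Delta L^*)=|\Delta Y|^2$, the bounded analytic function $q=-\tr(\Delta X\,\Delta L)$ satisfies $\Re q\ge|\Delta Y|^2$ there. The Poisson formula yields
\[
\frac1\pi\int_{\mathbb R}\frac{y^2\,|\Delta Y(x)|^2}{x^2+y^2}\,dx\le y\,\Re q(\imath y)\lesssim\frac{t^2}{y}.
\]
Letting $y\to\infty$ gives $\Delta Y=0$ for every $t$. So $Y\equiv Y(0)=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:pair}]
\emph{Step 1: Rescaling.} For $k\in\mathbb N$ put
\[
\omega_k(t)=t^\alpha+t^\beta/k,\qquad\mu_k=\sup_{z\in\D}\frac{r|\partial\Lambda(z)|}{\omega_k(r)} .
\]
The $\mu_k$ are finite and non-decreasing. If they are bounded, the lemma follows. Assume that $\mu_k\to\infty$, and choose $z_k$ at which the quotient exceeds $\mu_k/2$. Since $r|\partial\Lambda|$ is bounded, $r_k=1-|z_k|$ tends to zero.

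Put $\zeta_k=z_k/|z_k|$ and $\epsilon_k=\mu_k\omega_k(r_k)$, and define for $\Im w\ge0$
\[
L_k(w)=\frac{[\Lambda]^+(\zeta_ke^{\imath r_kw})-[\Lambda]^+(\zeta_k)}{\epsilon_k}.
\]
Define $X_k$ in the same way from $S$. By \eqref{eq:pair}, both $|\partial\Lambda|$ and $|\partial S|$ are $O(\mu_k\omega_k(r)/r)$, uniformly in $k$. Integrating these bounds as in the proof of (F1) shows that $[\Lambda]^+$ and $[S]^+$ have modulus of continuity $O(\mu_k\omega_k)$ in $\overline\D$. Thus $L_k$ and $X_k$ have modulus of continuity $O(t^\alpha+t^\beta)$, uniformly in $k$.

We pass to subsequences without further mention. Then $\zeta_k\to\zeta$, and $L_k\to L$, $X_k\to X$ locally uniformly for $\Im w\ge0$. The choice of $z_k$ gives $|L'(\imath)|\ge1/2$. At a fixed interior point, the error in \eqref{eq:pair} rescales to $O(r_k^\alpha/\epsilon_k)=O(1/\mu_k)$. As $L(0)=X(0)=0$, we obtain $X=PLQ$, where $P,Q$ now denote the values at $\zeta$.

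\emph{Step 2: The limit of $S\Lambda=0$.} The matrices $S_k=S(\zeta_k)/\epsilon_k$ and $\Lambda_k=\Lambda(\zeta_k)/\epsilon_k$ commute. After conjugating by a convergent sequence of unitary matrices, we may assume that they are diagonal and that their entries converge in $[0,\infty]$. Let $I_1$ contain the indices at which $\Lambda_k$ diverges, $I_2$ those at which $S_k$ diverges, and $I_0$ the others. These sets are disjoint because $S_k\Lambda_k=0$. Block subscripts $0,1,2$ refer to them.

On $\mathbb R$ put $s_k=X_k+X_k^*$ and $\lambda_k=L_k+L_k^*$, with limits $s$ and $\lambda$. Then
\begin{equation}\label{eq:comp}
(S_k+s_k)(\Lambda_k+\lambda_k)=0,
\end{equation}
and both factors are positive semidefinite. Hence
\[
(S_k)_{jj}(\lambda_k)_{jl}+(s_k)_{jl}(\Lambda_k)_{ll}
\]
is locally bounded as $k\to\infty$. If $j\in I_2$ or $l\in I_1$, divide by $(S_k)_{jj}+(\Lambda_k)_{ll}$ and pass to the limit. Using also Hermitian symmetry, we find for every $(j,l)\notin I_0\times I_0$ a constant $t_{jl}\in[0,1]$ with
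\[
t_{jl}\lambda_{jl}+(1-t_{jl})s_{jl}=0\quad\text{on }\mathbb R .
\]
Here $t_{jl}=0$ if neither index is in $I_2$, and $t_{jl}=1$ if neither index is in $I_1$.

This relation says that $t_{jl}L_{jl}+(1-t_{jl})X_{jl}$ agrees on $\mathbb R$ with the conjugate of an analytic function of sublinear growth. So it extends to an entire function of sublinear growth, which vanishes at $0$. Therefore, for all $w$ and all $(j,l)\notin I_0\times I_0$,
\begin{equation}\label{eq:lin}
t_{jl}L_{jl}+(1-t_{jl})(PLQ)_{jl}=0 .
\end{equation}

\emph{Step 3: Reduction to the block $I_0$.} A matrix $L$ which satisfies the linear equations \eqref{eq:lin} is determined by $L_{00}$. Indeed, if $L_{00}=0$, then \eqref{eq:lin} gives $\langle PLQ,L\rangle\le0$, and so $L=0$.

Let $U_P$ have the block rows $I$, $-P_{11}^{-1}P_{10}$ and $0$, in the order $I_0,I_1,I_2$, and define $U_Q$ likewise. The matrix $U_PL_{00}U_Q^*$ has zero rows and columns in $I_2$. The matrix $PU_PL_{00}U_Q^*Q$ has zero rows and columns in $I_1$. Thus $U_PL_{00}U_Q^*$ satisfies \eqref{eq:lin} and equals $L$. It follows that
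\[
X_{00}=\widehat PL_{00}\widehat Q,\qquad\widehat P=P_{00}-P_{01}P_{11}^{-1}P_{10},
\]
with $\widehat Q$ defined likewise. Both Schur complements are positive definite.

Let $S_0,\Lambda_0$ be the limits of the $00$ blocks of $S_k,\Lambda_k$. Since $s_{01}=0$ and $\lambda_{20}=0$, the $00$ block of \eqref{eq:comp} gives in the limit
\[
(S_0+s_{00})(\Lambda_0+\lambda_{00})=0,
\]
with positive semidefinite factors. By Lemma~\ref{lem:liouville}, $L_{00}\equiv0$, and hence $L\equiv0$. If $I_0$ is empty, this follows directly from \eqref{eq:lin}. In both cases it contradicts $|L'(\imath)|\ge1/2$.
\end{IEEEproof}

\subsection{Polynomial data}

The unconstrained filter also inherits higher derivatives \cite{BP}. The constrained filter does not, and Theorem~\ref{thm:one} fails for $\alpha=1$. The following example is an instance of the effect found in \cite{Meg}, and the computation is the scalar one of \cite{MKHH}.

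Take $V=\Phi=1$, $\Psi=\frac23(1+z)$ and the constraint $|H|\le1$. The function $\Lambda$ is Hoelder continuous, so $1+\Lambda=|D|^2$ with $D,1/D\in\Hs^\infty$. By \eqref{eq:WH}, $Y=DH=[\Psi/\overline D]^+$ is a polynomial of degree at most one. By \eqref{eq:alg}, $|D|^2=\max(1,|Y|^2)$.

Since $\Psi$ is not feasible, $|Y|>1$ somewhere. Since $H$ is the projection of $\Psi$ onto a convex set containing $0$, we have $\|H\|_2\le\|\Psi\|_2<1$, and so $|Y|<1$ somewhere. Hence $|Y|^2$ crosses the level $1$ with non-zero slope. The piecewise smooth function $\log|D|$ has a corner there, and the derivative of its conjugate function has a logarithmic singularity. Therefore $H=Y/D$ is not Lipschitz continuous.

\section{Properties of the filter with several constraints}

\subsection{Smooth weights}

We return to the general constraint \eqref{eq:con}. No rank condition is imposed on $W$, so even the stability of $H$ has to be proved.

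\begin{theorem}\label{thm:several}
Let the standing assumptions hold, and let $V,\Phi,\Psi\in\C_\alpha$ with $0<\alpha<1$.
\begin{enumerate}
\item If $T,W$ are constant and $\alpha<1/2$, then $H\in\A_\alpha(\D)$.
\item If $T,W$ are Lipschitz continuous, then $H\in\A_\beta(\D)$ for some $\beta>0$.
\item If $T,W\in\C^1_\eta$ for some $\eta>0$, and if $\alpha>1/2$, then there is a $\gamma\in(0,1)$ such that
\begin{equation}\label{eq:tail}
\sum_{k>N}|H_k|^2\lesssim N^{-1-\gamma},\qquad\sum_{k>N}|H_k|\lesssim N^{-\gamma/2}.
\end{equation}
\end{enumerate}
\end{theorem}

For finite dimensional models this has the following consequence.

\begin{corollary}\label{cor:bibo}
Let all data be rational without poles on $\T$, and let $V$ and $\Phi$ be positive definite on $\T$. Then, for every strictly feasible finite system of constraints \eqref{eq:norm}, the optimal filter is Hoelder continuous and BIBO stable.
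\end{corollary}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:several}]
Part 1 is contained in Lemma~\ref{lem:osc}. For part 2, take $\theta$ from Lemma~\ref{lem:kkt}, choose $a\in(\theta,1)$, and apply Lemma~\ref{lem:osc} with $\beta=\min(\alpha,(a-\theta)/2)$.

For part 3, let $\gamma=\min(2\alpha-1,\eta,\beta)$ and $\tau_tf(\zeta)=f(e^{\imath t}\zeta)$. Define
\[
R_t=\tfrac12\sum_\pm\big[T-\tau_{\pm t}T+(W-\tau_{\pm t}W)\,\tau_{\pm t}H\big].
\]
The symmetric second differences of $T$ and $W$ are $O(|t|^{1+\eta})$, and $H\in\A_\beta(\D)$. Hence $\|R_t\|_\infty\lesssim|t|^{1+\gamma}$. Moreover,
\begin{equation}\label{eq:shift}
T+W\frac{\tau_tH+\tau_{-t}H}{2}=\frac{\tau_tE+\tau_{-t}E}{2}+R_t ,
\end{equation}
and the fraction on the right lies in $K$.

Put $g=VH\Phi-\Psi$ and
\begin{align*}
d(t)&=\Re\int\langle2H-\tau_tH-\tau_{-t}H,g\rangle\\
&=\Re\int\langle\tau_tH-H,\tau_tg-g\rangle .
\end{align*}
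Insert $g=G-W^*M$ in the first line. Then (F2), \eqref{eq:normal} and \eqref{eq:shift} give $d(t)\le2\|R_t\|_\infty\|M\|_1$. Since $H$ is bounded, the second line gives
\begin{equation}\label{eq:dlow}
d(t)\ge c\,\|\tau_tH-H\|_2^2-O(|t|^{2\alpha}),\qquad c>0 .
\end{equation}
Therefore
\begin{equation}\label{eq:besov}
\|\tau_tH-H\|_2^2\lesssim|t|^{1+\gamma}.
\end{equation}
With $t=1/N$, Parseval's identity yields $\sum_{N<k\le2N}|H_k|^2\lesssim N^{-1-\gamma}$. Summation over dyadic blocks and the Cauchy--Schwarz inequality give \eqref{eq:tail}, as in Bernstein's theorem on absolute convergence \cite{Zyg}.
\end{IEEEproof}

\subsection{Loss of smoothness}

Now we show that the threshold in part 1, the unspecified exponent in part 2 and the Lipschitz condition on the weights cannot be removed.

\begin{theorem}\label{thm:sharp}
There are strictly feasible problems with $V=I$, $\Phi=1$ and a polynomial $\Psi$ of each of the following kinds.
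\begin{enumerate}
\item For every $s\in(1/2,1)$: $H$ is scalar and subject to two norm constraints with constant weights, and $H\notin\A_\beta(\D)$ for all $\beta>s$.
\item For every $s\in(0,1/2)$: the weights are trigonometric polynomials, and $H\notin\A_\beta(\D)$ for all $\beta>s$.
\item For every $a\in(0,1)$: the weights belong to $\C_a$, and $H\notin\Hs^\infty$.
\end{enumerate}
In parts 2 and 3, $H$ has two components and $K$ is a product of two half-disks.
\end{theorem}

\begin{IEEEproof}
In each case we give $H$ and $M$ and apply Lemma~\ref{lem:kkt}.

\emph{Part 1.} The odd function
\[
H(z)=\frac{(1+z)^s-(1-z)^s}{(1+z)^s+(1-z)^s}
\]
maps $\D$ conformally onto a lens with vertices $\pm1$. The closure $K$ of the lens is an intersection of two disks, and we impose $H\in K$. The exact Hoelder exponent of $H$ is $s$. Moreover $H'\in\Hs^2$, $1/H'\in\Hs^\infty$ and $H'(0)=s$.

Because $s>1/2$, the local Dirichlet integral
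\[
\delta(\zeta)=\int\frac{|H(\xi)-H(\zeta)|^2}{|\xi-\zeta|^2}=\sum_{k\ge1}\Big|\sum_{j\ge k}H_j\zeta^j\Big|^2
\]
is bounded. Its Fourier coefficient of index $-l\le0$ is $\sum_jjH_j\overline{H_{j+l}}$, which is also that of $\zeta H'\overline H$. Thus $\zeta H'\overline H-\delta\in z\Hs^2$.

Choose $\rho\ge\|\delta\|_\infty/s$, and put $\Psi=\rho z$ and $M=(\rho s-\delta)/\overline{\zeta H'}$. This is a non-negative multiple of the outer normal $\zeta H'$, so \eqref{eq:normal} holds. For $G=H-\Psi+M$ we get
\[
\zeta H'\overline G=(\zeta H'\overline H-\delta)-\rho(H'-s)\in z\Hs^2 .
\]
This function is even, so it lies in $z^2\Hs^2$. Hence $\overline G\in z\Hs^2$, which proves \eqref{eq:WH}.

\emph{Parts 2 and 3.} Let $1/2<t<1$, $\vartheta=\pi t/2$ and
\[
\chi(z)=\Big(\frac{1+z}{1-z}\Big)^t\in\Hs^1 .
\]
On the upper and lower half circles $\T_\pm$ we have $\chi=|\chi|e^{\pm\imath\vartheta}$. For a column $H=(u,v)$ put
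\[
E_\pm=e^{\pm\imath\vartheta}u+w_\pm v+f,
\]
and impose $\Re E_\pm\le0$ and $|E_\pm|\le\rho$. For bounded $f$, the filter $(-c,0)$ is strictly feasible if $c$, and then $\rho$, are large enough.

We take $u=0$, and $M_\pm=\kappa|\chi|$ on $\T_\pm$ and $M_\pm=0$ elsewhere, with $\kappa>0$. For a feasible $H$, \eqref{eq:normal} holds provided that $\Re E_\pm=0$ on $\T_\pm$. On $\T_\pm$ we have
\begin{equation}\label{eq:ex}
H+W^*M=\big(\kappa\overline\chi,\ v+\kappa\overline{w_\pm}|\chi|\big).
\end{equation}
We let $\Psi$ be the positive-time part of \eqref{eq:ex}, so that \eqref{eq:WH} holds.

For part 2 choose $t=1-s$, $\kappa=-\tan2\vartheta$, $f=0$ and
\[
v=(1-z)\chi,\qquad w_\pm=\mp\imath e^{\mp\imath\vartheta}(1-\overline\zeta).
\]
Then $E_\pm$ is bounded. Its real part is $0$ on $\T_\pm$ and $-|1-\zeta|^2|\chi|\sin2\vartheta\le0$ on $\T_\mp$. The second component of \eqref{eq:ex} equals
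\[
(1-\zeta)\chi\,(1\pm\imath\kappa)=(1-\zeta)\overline\chi/\cos2\vartheta .
\]
So $\Psi$ is a polynomial of degree one. The optimal $v=(1-z)^s(1+z)^{1-s}$ has the exact Hoelder exponent $s$.

For part 3 choose $t$ and $\epsilon>0$ with $t-2\epsilon\ge a$. Put $\kappa=1$ and
\[
v=\frac{(1+z)^2}{(1-z)^{\epsilon}},\qquad w_\pm=-\frac{\overline v}{|\chi|},\qquad f=\frac{|v|^2}{|\chi|}.
\]
The weights are continuous, with derivatives of size $O(|1-\zeta|^{t-2\epsilon-1})$, so they belong to $\C_a$. Here $E_\pm\equiv0$, and \eqref{eq:ex} equals $(\overline\chi,0)$. Thus $\Psi=(1,0)$, and the optimal $v\in\Hs^2$ is unbounded.
\end{IEEEproof}

\section{FIR Approximation}

An FIR approximation of a constrained filter should itself be feasible. For large $N$, let $H^{(N)}$ minimize $J$ among the feasible polynomials of degree at most $N$. This is a finite dimensional convex problem, and it requires no knowledge of $H$.

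\begin{theorem}\label{thm:fir}
Under the assumptions of Theorem~\ref{thm:one}, there are for all large $N$ feasible polynomials $F_N$ of degree at most $N$ with $\|H-F_N\|_\infty\lesssim N^{-\alpha}$. Under the assumptions of Theorem~\ref{thm:several}, part 3, there is a $\gamma>0$ such that
\begin{gather*}
J(H^{(N)})-J(H)\lesssim N^{-1-\gamma},\\
\sum_{k\ge0}|H^{(N)}_k-H_k|\lesssim N^{-\gamma/2}.
\end{gather*}
\end{theorem}

The second statement covers all problems of Corollary~\ref{cor:bibo}. For general convex constraints, $\gamma$ has no universal positive lower bound. Indeed, by \eqref{eq:growth} an excess cost $O(N^{-1-\gamma})$ with $0<\gamma<1$ implies \eqref{eq:tail}, and hence $H\in\A_{\gamma/2}(\D)$. In part 2 of Theorem~\ref{thm:sharp} this forces $\gamma\le2s$.

\begin{IEEEproof}
Let $k_N$ be a Jackson kernel of degree at most $N$ \cite{Zyg}. It is even and non-negative, has mean one, and satisfies $\int k_N(t)|t|^b\lesssim N^{-b}$ for $0<b\le2$. Put $\widetilde H=\int k_N(t)\,\tau_tH$. If $T+W\widetilde H$ stays within distance $\mu\varepsilon$ of $K$, where $0<\mu\le1$, then convexity shows that
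\[
F_N=(1-\mu)\widetilde H+\mu H^\circ
\]
is feasible.

If $H\in\A_\alpha(\D)$, then $\|\widetilde H-H\|_\infty\lesssim N^{-\alpha}$, and we may take $\mu\lesssim N^{-\alpha}$. This proves the first statement.

For the second one, take $\gamma$ from the proof of Theorem~\ref{thm:several}. Averaging \eqref{eq:shift} against $k_N$ shows that $\mu\lesssim N^{-1-\gamma}$ suffices. By \eqref{eq:dlow} and \eqref{eq:besov},
\begin{multline*}
J(\tau_tH)+J(\tau_{-t}H)-2J(H)\\
=O(\|\tau_tH-H\|_2^2)-2d(t)\lesssim|t|^{1+\gamma}.
\end{multline*}
The convexity of $J$ gives $J(\widetilde H)-J(H)\lesssim N^{-1-\gamma}$. The same bound follows for $F_N$, and therefore for $H^{(N)}$. Finally,
\[
\sum_{k\ge0}|H_k^{(N)}-H_k|\le\sqrt{N+1}\,\|H^{(N)}-H\|_2+\sum_{k>N}|H_k| ,
\]
and \eqref{eq:growth} and \eqref{eq:tail} complete the proof.
\end{IEEEproof}

\section{Conclusions}

For a positive definite cost and strictly feasible constraints, the smoothness of the constrained Wiener filter depends on the form of the constraint. One norm constraint with weights of full rank preserves every Hoelder exponent below $1$, in all dimensions. A constant compact convex constraint preserves every exponent below $1/2$, and two scalar norm constraints already show that this threshold cannot be raised. The endpoint $\alpha=1/2$ is not decided here. General constraints with Lipschitz weights leave a positive exponent, which may be arbitrarily small. For rational data without poles on the unit circle this is still enough for BIBO stability, and for the convergence of the optimal FIR filters in the BIBO norm.

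\end{document}
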